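\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsc{Dyn-Probe}}

\begin{document}
\title{Dynamic Regret Minimization for Non-stationary Linear Systems\\ under Adversarial Noise and Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
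\maketitle

\begin{abstract}
We study the control of a linear system over $T$ steps when its matrices are unknown and change over time, with total variation $V_T$ and $S_T$ constant pieces. For i.i.d.\ noise and a known quadratic cost, Luo, Gupta and Kolar obtained the optimal dynamic regret rates $V_T^{2/5}T^{3/5}$ and $\sqrt{S_TT}$. They asked whether a controller can also be robust to adversarial noise, and what can be achieved for general convex costs. We answer both questions. Given a stabilizing sequence of gains, but neither $V_T$ nor $S_T$, our polynomial-time algorithm keeps these rates when an adaptive adversary chooses both the bounded disturbances and a sequence of strongly convex costs. With high probability, its regret against every policy of path length $P$ is $\tO(T^{1/3}P^{2/3}+\min\{\sqrt{S_TT},\sqrt T+V_T^{2/5}T^{3/5}\})$. Their bounds follow as a special case. Without strong convexity, the rates become $V_T^{1/4}T^{3/4}$ and $S_T^{1/3}T^{2/3}$ for costs of quadratic growth, and $V_T^{1/3}T^{2/3}$ and $\sqrt{S_TT}$ for Lipschitz costs. We prove matching lower bounds. The algorithm explores with rare impulses of heavy-tailed size and learns only from the trajectories that it mispredicts. We show that inputs this large are necessary against an adaptive adversary.
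\end{abstract}

\section{Introduction}

Consider the system
\[
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t\in[T],
\]
where $x_t\in\RR^n$, $u_t\in\RR^d$, and the matrices $\Theta_t=[A_t\ B_t]$ are unknown. Let $V_T=\sum_{t<T}\norm{\Theta_{t+1}-\Theta_t}_F$, and let $S_T$ be the number of constant pieces of $\{\Theta_t\}$. Luo, Gupta and Kolar \cite{LGK} studied the Linear Quadratic Regulator (LQR) version of this problem, with i.i.d.\ Gaussian noise and a fixed, known quadratic cost. Their main theorem assumes access to stabilizing gains. It bounds the expected dynamic regret by $\tO(V_T^{2/5}T^{3/5})$ and by $\tO(\sqrt{S_TT})$, without knowledge of $V_T$ or $S_T$. (An additive $\sqrt T$ is implicit in the first bound.)

That result relies on the noise in two ways: the noise excites the state, and it averages out of a least squares fit. Both properties are lost when $w_t$ represents, say, a linearization error, which depends on the controller's own trajectory. Among the open problems of \cite{LGK} are whether one controller can be robust to both unknown non-stationary dynamics and adversarial noise, and how to treat general convex costs.

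We let an adaptive adversary choose bounded disturbances $w_t$ and convex costs $c_t$. Performance is measured by
\begin{equation}\label{eq:regret}
\Reg(M)=\sum_{t=1}^T c_t(x_t,u_t)-\sum_{t=1}^T c_t(x_t^M,u_t^M),
\end{equation}
where $M$ is a time-varying linear policy, chosen in hindsight and run on the same disturbances. Let $P$ be its path length. Our main result, Theorem~\ref{thm:main}, gives the following high-probability bounds for the algorithm \alg. They hold for all $M$ at once, up to logarithmic factors and polynomial factors in the problem parameters.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
Costs & Regret\\
\hline
strongly convex, quadratic growth & $T^{1/3}P^{2/3}+\min\{\sqrt{S_TT},\ \sqrt T+V_T^{2/5}T^{3/5}\}$\\
convex, quadratic growth & $\sqrt{TP}+\min\{S_T^{1/3}T^{2/3},\ T^{2/3}+V_T^{1/4}T^{3/4}\}$\\
convex, globally Lipschitz & $\sqrt{TP}+\min\{\sqrt{S_TT},\ \sqrt T+V_T^{1/3}T^{2/3}\}$\\
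\hline
\end{tabular}
\end{center}
The optimal LQR policy has path length $\tO(1+V_T)$, so the first row contains the bounds of \cite{LGK} (Corollary~\ref{cor:lqr}). Adversarial noise and adversarial strongly convex costs therefore leave the rates unchanged. Theorem~\ref{thm:lower} gives a matching lower bound for each row.

The algorithm rests on a simple trade-off. An impulse of size $a$ exposes a model error of order $1/a$ whatever the bounded noise does, and under a quadratic cost its price is of order $a^2$. We draw impulses with $\PP(a\ge y)=\epsilon^2/y^2$ for $1\le y\le1/\epsilon$. They cost $\tO(\epsilon^2)$ per step. A model error $e\gg\epsilon$ costs about $e^2$ per step and is detected at rate $\epsilon^2e^2$. Each detection thus accounts for a regret of about $\epsilon^{-2}$, regardless of the size or duration of the error. There are $\tO(1+V_T/\epsilon)$ detections, and balancing $T\epsilon^2$ against $V_T\epsilon^{-3}$ gives $V_T^{2/5}T^{3/5}$.

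There are two caveats. The inputs occasionally have size $T^{1/4}$ in the quadratic case, whereas those of \cite{LGK} are polylogarithmic. Proposition~\ref{prop:nec} shows that an adaptive adversary forces this. Also, our dependence on the dimensions is polynomial, but we do not claim that it is as good as that of \cite{LGK}.

\paragraph{Technical challenges and novelty:}
\begin{enumerate}
\item \emph{Estimation without excitation.} The matrix $\Theta_t$ need not be identifiable. The closed-loop impulse response is identifiable, but it depends on the stabilizing gains, whose variation is not controlled by $V_T$. We store raw trajectory windows and relabel them with the current gains. A determinant argument then shows that only a drift in $\Theta_t$ can cause many prediction errors.
\item \emph{Detection without persistence.} Replay tests need a change to last while samples accumulate. One impulse is a complete test, so the probability of an alarm bounds the current estimation error. No partition into nearly stationary intervals is needed.
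\item \emph{Control without reconstructing the noise.} Every comparator is exactly a linear function of the controller's own recent states and inputs, with coefficients of path length $\tO(P+V_T)$. The estimated model is used only to compute gradients, and strong convexity makes the effect of its error quadratic.
\end{enumerate}

\paragraph{Paper Outline:} Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:prelim} and~\ref{sec:model} give the online learning tool and the model. The algorithm is in Section~\ref{sec:alg}, its estimator is analyzed in Section~\ref{sec:est}, and its regret is bounded in Section~\ref{sec:upper}. Section~\ref{sec:lower} contains the lower bounds.

\paragraph{Notation:} The Euclidean and operator norms are written $\norm{\cdot}$, and the Frobenius norm $\norm{\cdot}_F$. A tuple of vectors is stacked into a column. The path length of a sequence is $P(F)=\sum_{t<T}\norm{F_{t+1}-F_t}_F$. The relation $\lesssim$ hides a factor polynomial in $n$, $d$, $\ln(T/\delta)$ and the constants $\kappa,(1-\rho)^{-1},W,L,D$ of Section~\ref{sec:model}, and in $1/\mu$ for strongly convex costs. Here $\delta\in(0,1)$ is the failure probability. We assume $T\ge4$.

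\section{Related Work}\label{sec:related}

\paragraph{Learning and control under stochastic noise:} The regret of stationary LQR is of order $\sqrt T$ \cite{AS,SF,CCK20}, and this rate extends to adversarial convex costs \cite{CCK22}. The non-stationary problem, the rates $V_T^{2/5}T^{3/5}$ and $\sqrt{S_TT}$, and their optimality under Gaussian noise are due to \cite{LGK}.

\paragraph{Control under adversarial noise:} Disturbance-action policies were introduced to online control in \cite{ABHKS}. For an unknown time-invariant system, \cite{HKS} obtained regret $\tO(T^{2/3})$ with convex costs. Simchowitz \cite{Sim}, building on \cite{SSH}, obtained $\tO(\sqrt T)$ with strongly convex costs. The idea that curvature absorbs gradient errors comes from these last two papers. For known dynamics, \cite{GHM} bounded adaptive regret on time-varying systems, and \cite{BW22} obtained dynamic regret $T^{1/3}P^{2/3}$ for time-invariant LQR.

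\paragraph{Unknown time-varying systems with adversarial noise:} Two papers are closest to our setting. Minasyan et al.\ \cite{MGSH} consider an oblivious adversary and convex costs of quadratic growth. Using rare exploration, they prove expected regret $\tO(|I|\sigma_I+T^{2/3})$ on each interval $I$ against fixed disturbance-response policies, where $\sigma_I^2$ is the variance of the system over $I$. Summing over pieces gives $S_TT^{2/3}$, which is vacuous for $S_T\ge T^{1/3}$. Muthirayan et al.\ \cite{MDSK} prove $\tO(\sqrt{T(1+P)}+S_T^{1/5}T^{4/5})$ for matched disturbances or linear costs. Their controller observes the disturbances and is tuned using $S_T$. For this class of costs we obtain $S_T^{1/3}T^{2/3}$ with neither requirement. We do not treat per-interval regret or partial observation, which these papers also discuss.

\paragraph{Origins of the techniques:} Randomized tests at many scales come from non-stationary bandits \cite{AGO,CLLW} and were brought to LQR in \cite{LGK}. Increasing the exploration rate with the number of restarts is from \cite{AGO}. Chen and Hazan \cite{CH} use large inputs to identify a fixed system under bounded noise. Counting the mistakes of a model that is kept consistent with the data appears in \cite{HLDY}, and the determinant potential is standard \cite{APS}. Treating stored trajectories as the model follows the behavioral viewpoint of \cite{WRMD}. Our gradient correction for clipping is that of \cite{CO}.

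\section{Preliminaries -- Online Learning}\label{sec:prelim}

The optimal dynamic regret in online convex optimization is of order $\sqrt{T(1+P)}$ for convex losses \cite{ZLZ} and $T^{1/3}P^{2/3}$ for curved losses \cite{BW21}. We use these known rates in the following delayed form. Appendix~\ref{app:basic} derives it, using the unbiased-comparator argument of Wang et al.\ \cite{WYY}.

\begin{lemma}\label{lem:oco}
Let $q\in\{1,2\}$, let $R_0,H\ge1$, and let $h\ge1$ be an integer. Let $\eta=0$ if $q=1$, and $0<\eta\le1/(8HR_0)$ if $q=2$. There is a deterministic polynomial-time learner that picks $F_s\in\RR^p$, with $\norm{F_s}\le2R_0$, as a function of $\Lambda_1,\dots,\Lambda_{s-h-1}$, and has the following property. For all sequences with $\norm{\Lambda_s}\le H$ and $\norm{F_s^\circ}\le R_0$, the numbers $b_s=\inner{\Lambda_s}{F_s-F_s^\circ}$ satisfy
\[
\sum_{s=1}^T(b_s-\eta b_s^2)\le C\,T^{\frac1{q+1}}\big(1+P(F^\circ)\big)^{\frac q{q+1}}.
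\]
Here $C$ is polynomial in $p,R_0,H,h,\ln T$, and in $1/\eta$ if $q=2$.
\end{lemma}

\section{Model and Preliminaries -- Non-stationary Control}\label{sec:model}

Write $z_t=(x_t,u_t)$, denote the initial state by $x_1=w_0$, and put $w_t=0$ for $t<0$. At time $t$ the controller sees $x_t$ and a gain $K_t$, and plays $u_t$. The adversary then picks $w_t$ and $c_t$, knowing everything that has happened so far. The controller receives one subgradient $\gamma_t=(\gamma_t^x,\gamma_t^u)\in\partial c_t(z_t)$. It never observes $w_t$ or $\Theta_t$.

Let $\Phi_{t,s}=(A_{t-1}+B_{t-1}K_{t-1})\cdots(A_s+B_sK_s)$, with $\Phi_{t,t}=I$.

\begin{assumption}\label{as:stab}
The sequences $\{\Theta_t\}$ and $\{K_t\}$ are fixed in advance. For some $\kappa\ge1$ and $\rho\in(0,1)$, we have $\norm{\Theta_t},\norm{K_t}\le\kappa$ and $\norm{\Phi_{t,s}}\le\kappa\rho^{t-s}$ for $1\le s\le t\le T$.
\end{assumption}

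The sequential strong stability assumed in \cite{LGK} implies this decay. The variation of $\{K_t\}$ is unrestricted.

\begin{assumption}\label{as:cost}
For some $W,L\ge1$ and $r\in[1,2]$, we have $\norm{w_t}\le W$, each $c_t:\RR^{n+d}\to\RR$ is convex, and $\norm{\gamma}\le L(1+\norm z)^{r-1}$ for all $z$ and all $\gamma\in\partial c_t(z)$.
\end{assumption}

We say that such costs have \emph{type} $(q,r)=(1,r)$, and we set $\mu=0$. If $r=2$ and every $c_t$ is $\mu$-strongly convex with $\mu>0$, they have type $(q,r)=(2,2)$. In all cases $q\le r$. The rows of the table above are the types $(2,2)$, $(1,2)$ and $(1,1)$.

\paragraph{Comparators:} Put
\[
h=\Big\lceil\frac{3\ln T}{1-\rho}\Big\rceil,\qquad N_t=[-K_t\ \ I_d],\qquad \bw_t=(w_{t-1},\dots,w_{t-h}).
\]
Then $\rho^h\le T^{-3}$ and $\norm{N_t}\le2\kappa$. Fix $D\ge1$. A \emph{comparator} is a sequence $M_t\in\RR^{(n+d)\times nh}$ with $\norm{M_t}_F\le D$. It starts from $x_1$ and plays
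\[
u_t^M=K_tx_t^M+v_t^M,\qquad v_t^M=N_tM_t\bw_t.
\]
In words, it uses $K_t$ to track the state-input reference $M_t\bw_t$. Setting the first $n$ rows of $M_t$ to zero gives the disturbance-action policies of \cite{ABHKS}. Corollary~\ref{cor:feedback} covers state feedback.

\paragraph{Additional Constants:} The controller knows $T,\kappa,\rho,W,L,D,\mu,q,r$. From them it computes
\begin{gather*}
U=2\kappa DW\sqrt h,\qquad Z=\frac{8\kappa^3U}{1-\rho},\qquad \Gamma=\frac{\sqrt n\,\kappa^2}{1-\rho},\qquad \nu=\frac{4\kappa Z}{1-\rho},\\
\ell=\big\lceil h(n+d)\log_2(1+hZ^2T^2)\big\rceil,\qquad \beta=\nu+2\nu\sqrt\ell+4\kappa\Gamma,\\
R_0=2\kappa D,\qquad H=48\kappa^2L\Gamma Z^2h^{3/2},\qquad \eta=\min\Big\{\frac1{8HR_0},\frac{\mu}{16\kappa^2H^2}\Big\}.
\end{gather*}
All of these are $\lesssim1$, and so is $1/\eta$ when $q=2$. Note that $\ell\ge2h$ and $\norm{v_t^M}\le U$.

\medskip
Let $v_t=N_tz_t=u_t-K_tx_t$ and $G_{t,s}=\Phi_{t,s+1}B_s$. Then $\norm{G_{t,s}}\le\kappa^2\rho^{t-s-1}$, and
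\begin{equation}\label{eq:unroll}
x_t=\sum_{s=0}^{t-1}\Phi_{t,s+1}w_s+\sum_{s=1}^{t-1}G_{t,s}v_s.
\end{equation}
For $t>h$ define
\begin{gather*}
\phi_t=(z_{t-1},\dots,z_{t-h}),\qquad \psi_t=(x_t,\phi_t),\\
\bN_t=\mathrm{diag}(N_{t-1},\dots,N_{t-h}),\qquad G_t=[G_{t,t-1}\ \cdots\ G_{t,t-h}].
\end{gather*}
Thus $\bN_t\phi_t=(v_{t-1},\dots,v_{t-h})$ and $\norm{G_t}_F\le\Gamma$.

\begin{lemma}\label{lem:state}
Suppose that $v_s=\bar v_s+\xi_s$ with $\norm{\bar v_s}\le U$ and $\norm{\xi_s}\le\sqrt T$ for all $s$. If $a\ge1$ and $\norm{\xi_s}\le a$ for all $s\in[t-h,t]$, then $\norm{z_t}\le Za$. In particular, $\norm{z_t}\le Z\sqrt T$ for all $t$.
\end{lemma}
\begin{proof}
The terms $G_{t,s}\xi_s$ with $s<t-h$ contribute at most $\kappa^2\rho^h\sqrt T/(1-\rho)$ to \eqref{eq:unroll}. Since $U\ge2W\ge2$,
\[
\norm{x_t}\le\frac{\kappa^2(W+U+a+1)}{1-\rho}\le\frac{3\kappa^2Ua}{1-\rho}.
\]
Finally, $\norm{z_t}\le2\kappa\norm{x_t}+U+a\le Za$.
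\end{proof}

\section{Algorithm \alg}\label{sec:alg}

The algorithm keeps an epoch counter $k$ and a set $\cM$ of stored times. The counter sets the resolution
\[
\epsilon_k=(k/T)^{1/(q+r)}.
\]
At time $t$ the algorithm draws a fresh \emph{seed} $(\omega_t,\sigma_t)$, with $\omega_t$ uniform on $(0,1)$ and $\sigma_t$ independent and uniform on the $2d$ signed coordinate vectors of $\RR^d$. The \emph{probe at resolution $\epsilon\le1$} is
\[
\xi_t=\min\{(\epsilon^r/\omega_t)^{1/q},\,1/\epsilon\}\;\ind\{\omega_t\le\epsilon^r\}\;\sigma_t.
\]
Its norm lies in $\{0\}\cup[1,1/\epsilon]$, and
\begin{equation}\label{eq:tail}
\PP(\norm{\xi_t}\ge y)=\epsilon^ry^{-q}\qquad(1\le y\le1/\epsilon).
\end{equation}
Set $\xi_t=0$ for $t\notin[T]$. A time $s$ is \emph{quiet} if $h<s\le T-h$ and $\xi_j=0$ for all $j\in[s-2h,s+h]$.

\medskip
\noindent\textbf{Algorithm 1 (\alg).} Start with $k=1$ and $\cM=\emptyset$. Run the learner of Lemma~\ref{lem:oco} on matrices of size $(n+d)\times(n+h(n+d))$, with the Frobenius inner product. For $t=1,\dots,T$:
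\begin{enumerate}
\item \emph{Fit.} If $t>h$, let $\hat G_t=[\hat G_{t,t-1}\ \cdots\ \hat G_{t,t-h}]$ be the minimizer of least Frobenius norm in
\begin{equation}\label{eq:fit}
\min_{\norm G_F\le\Gamma}\ \sum_{j\in\cM}\norm{x_j-G\bN_t\phi_j}^2.
\end{equation}
\item \emph{Test.} If $t>h$ and $\norm{x_t-\hat G_t\bN_t\phi_t}>\beta$, raise an \emph{alarm} and add $t$ to $\cM$. If now $|\cM|=\ell$, empty $\cM$ and increase $k$ by one.
\item \emph{Play.} Get $F_t$ from the learner. Let $y_t=N_tF_t\psi_t$, or $y_t=0$ if $t\le h$. Let $\bar v_t$ be the projection of $y_t$ onto the ball of radius $U$. Draw $\xi_t$ at resolution $\epsilon_k$ and play
\[
u_t=K_tx_t+\bar v_t+\xi_t.
\]
Receive $\gamma_t$ and put $\bar\gamma_t=\gamma_t^x+K_t^\top\gamma_t^u$.
\item \emph{Update.} If $t>h$, let $s=t-h$ and pass $\Lambda_s$ to the learner. Here $\Lambda_s=0$ unless $s$ is quiet, in which case
\[
\hat g_s=\gamma_s^u+\sum_{j=s+1}^{s+h}\hat G_{j,s}^\top\bar\gamma_j,\qquad
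\tilde g_s=\hat g_s+\ind\{\norm{y_s}>U\}\,\norm{\hat g_s}\frac{y_s}{\norm{y_s}},\qquad
\Lambda_s=N_s^\top\tilde g_s\psi_s^\top.
\]
\end{enumerate}

\emph{Epoch $k$} is the interval of times $t>h$ at which Step~2 is entered with counter $k$. It is \emph{complete} if it contains $\ell$ alarms. The learner is never restarted. Let $k_t$ be the counter after Step~2 at time $t$, and let $E=k_T\le T$.

Since $1/\epsilon_k\le\sqrt T$, Lemma~\ref{lem:state} applies. We record two consequences. First, a complete epoch lasts at least $\ell\ge2h$ steps. If $j$ lies in epoch $k$, the probes in $[j-2h,j-1]$ were therefore drawn with counter $k$ or $k-1$, and they have norm at most $2/\epsilon_k$. Hence
\begin{equation}\label{eq:epochsize}
\norm{z_{j-i}}\le2Z/\epsilon_k\qquad(1\le i\le h).
\end{equation}
Second, if $s$ is quiet, then $\norm{z_t}\le Z$ and $\norm{\gamma_t}\le2LZ$ whenever $|t-s|\le h$. It follows that $\norm{\hat g_s}\le6\kappa LZh\Gamma\le H$ and $\norm{\psi_s}\le2Z\sqrt h$. So $\norm{\Lambda_s}_F\le H$, as Lemma~\ref{lem:oco} requires.

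\section{Estimation Error for Least Squares with Non-stationary $\Theta_t$}\label{sec:est}

\paragraph{Why a direct regression fails.} It is natural to regress $x_j$ on the inputs $\bN_j\phi_j$ that were actually applied. This estimates the past responses $G_j$. These may be far from $G_t$ even for a constant system, because the gains change. The fit \eqref{eq:fit} uses $\bN_t\phi_j$ instead. These are the inputs that would have produced the old window under the current gains.

\begin{lemma}\label{lem:relabel}
Let $j\le t$ lie in epoch $k$, and suppose that $\norm{\Theta_{j-i}-\Theta_{t-i}}\le\epsilon_k$ for $1\le i\le h$. Then $\norm{x_j-G_t\bN_t\phi_j}\le\nu$. In particular, $\norm{x_t-G_t\bN_t\phi_t}\le\nu$ for every $t>h$.
\end{lemma}
\begin{proof}
Put $\tilde w_i=w_{j-i}+(\Theta_{j-i}-\Theta_{t-i})z_{j-i}$. Then
\[
x_{j-i+1}=(A_{t-i}+B_{t-i}K_{t-i})x_{j-i}+B_{t-i}N_{t-i}z_{j-i}+\tilde w_i.
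\]
Composing these identities for $i=h,\dots,1$ gives
\[
x_j-G_t\bN_t\phi_j=\Phi_{t,t-h}x_{j-h}+\sum_{i=1}^h\Phi_{t,t-i+1}\tilde w_i.
\]
By \eqref{eq:epochsize}, $\norm{\tilde w_i}\le W+2Z\le3Z$. The right side thus has norm at most $\kappa\rho^hZ\sqrt T+3\kappa Z/(1-\rho)\le\nu$.
\end{proof}

\paragraph{Results.} We do not bound the estimation error at any single time. We show instead that many alarms require drift, and that a large error makes an alarm likely. The first statement is deterministic.

\begin{lemma}\label{lem:drift}
If epoch $k$ is complete and equals $[\tau,\tau']$, then $\norm{\Theta_s-\Theta_{s'}}>\epsilon_k$ for some $s,s'\in[\tau-h,\tau'-1]$.
\end{lemma}
\begin{proof}
Suppose not. Consider an alarm at a time $t$ of this epoch, and let $\cM$ be the set used in \eqref{eq:fit}. Define
\[
\Sigma=I+\sum_{j\in\cM}\phi_j\phi_j^\top,\qquad \Upsilon=(\hat G_t-G_t)\bN_t.
\]
The matrix $G_t$ is feasible in \eqref{eq:fit}, and by Lemma~\ref{lem:relabel} its objective value is at most $\ell\nu^2$. The same bound then holds for $\hat G_t$, so the triangle inequality gives $\sum_{j\in\cM}\norm{\Upsilon\phi_j}^2\le4\ell\nu^2$. Also $\norm\Upsilon_F\le4\kappa\Gamma$. Therefore
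\[
\norm{\Upsilon\Sigma^{1/2}}_F\le2\nu\sqrt\ell+4\kappa\Gamma=\beta-\nu.
\]
The alarm and Lemma~\ref{lem:relabel} give $\norm{\Upsilon\phi_t}>\beta-\nu$. Hence $\phi_t^\top\Sigma^{-1}\phi_t>1$, and
\[
\det(\Sigma+\phi_t\phi_t^\top)=(1+\phi_t^\top\Sigma^{-1}\phi_t)\det\Sigma>2\det\Sigma.
\]
After all $\ell$ alarms of the epoch have been added, the determinant exceeds $2^\ell$. However, the sum has at most $T$ terms, and $\norm{\phi_j}^2\le hZ^2T$. So the determinant is at most $(1+hZ^2T^2)^{h(n+d)}\le2^\ell$, a contradiction.
\end{proof}

Let $\cF_s$ be generated by everything up to and including Step~2 at time $s$. The seeds of times $s,s+1,\dots$ are independent of $\cF_s$. For $t>h$, let $I_t$ be the indicator of an alarm in $(t-h,t]$, and put
\[
Y_t=\epsilon_{k_{t-h}}^{-r}I_t.
\]

\begin{lemma}\label{lem:hazard}
For every $t>h$, almost surely,
\[
\norm{\hat G_t-G_t}_F^q\lesssim\epsilon_{k_{t-h}}^q+Y_t+\EE[Y_t\mid\cF_{t-h}].
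\]
\end{lemma}
\begin{proof}
Condition on $\cF_{t-h}$ and write $\epsilon=\epsilon_{k_{t-h}}$. Let $\tilde G$ be the solution of \eqref{eq:fit} computed with the matrix $\bN_t$ and with the set $\cM$ as it stands after Step~2 at time $t-h$. The gains and the dynamics are fixed in advance. So $\tilde G-G_t$ is $\cF_{t-h}$-measurable, as is $e=\norm{\tilde G-G_t}_F\le2\Gamma$. Let $\xi'=(\xi'_{t-1},\dots,\xi'_{t-h})$ be the probes that the seeds of these times produce at the fixed resolution $\epsilon$.

If $I_t=0$, then $\hat G_t=\tilde G$, the actual probes equal $\xi'$, and the test at time $t$ passes. By Lemma~\ref{lem:relabel}, in that case
\begin{equation}\label{eq:noalarm}
\norm{(\tilde G-G_t)\xi'}\le\beta':=\beta+\nu+2\Gamma U\sqrt h.
\end{equation}
So the failure of \eqref{eq:noalarm} forces $I_t=1$, whatever the adversary does.

Let $\lambda=2\beta'\sqrt{hd}\ge2\Gamma$, and suppose that $e\ge\lambda\epsilon$. Then $1\le\lambda/e\le1/\epsilon$. Some column of $\tilde G-G_t$ has norm at least $e/\sqrt{hd}$. By \eqref{eq:tail}, the matching coordinate of $\xi'$ has absolute value at least $\lambda/e$ with probability $\epsilon^r(e/\lambda)^q/d$. It then contributes a vector $f$ with $\norm f\ge2\beta'$ to $(\tilde G-G_t)\xi'$. The sign of this coordinate is uniform given its absolute value and the other coordinates, and $\max_\pm\norm{f'\pm f}\ge\norm f$ for every vector $f'$. Thus
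\[
\PP(I_t=1\mid\cF_{t-h})\ge\frac{\epsilon^r}{2d}\Big(\frac e\lambda\Big)^q.
\]
Whether or not $e\ge\lambda\epsilon$, we obtain $e^q\le\lambda^q(\epsilon^q+2d\,\EE[Y_t\mid\cF_{t-h}])$. To finish, note that $\norm{\hat G_t-G_t}_F^q\le e^q+(2\Gamma)^qI_t$ and $I_t\le Y_t$.
\end{proof}

\section{Regret Upper Bound for \alg}\label{sec:upper}

Define
\[
\cB_{q,r}=\min\Big\{S_T^{\frac q{q+r}}T^{\frac r{q+r}},\ \ T^{\frac r{q+r}}+V_T^{\frac q{q+r+1}}T^{\frac{r+1}{q+r+1}}\Big\}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:stab} and~\ref{as:cost} hold, with costs of type $(q,r)$. Against any adaptive adversary, with probability at least $1-\delta$, \alg\ satisfies
\[
\Reg(M)\lesssim T^{\frac1{q+1}}P(M)^{\frac q{q+1}}+\cB_{q,r}
\]
for all comparators $M$ simultaneously. For strongly convex costs this reads
\[
\Reg(M)\lesssim T^{1/3}P(M)^{2/3}+\min\big\{\sqrt{S_TT},\ \sqrt T+V_T^{2/5}T^{3/5}\big\}.
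\]
\end{theorem}

The following two consequences are proved in Appendix~\ref{app:cor}. The second recovers the rates of \cite{LGK}, and it allows the noise covariance to be singular.

\begin{corollary}\label{cor:feedback}
Let $D\ge2\Gamma$. On the event of Theorem~\ref{thm:main}, the regret against every policy $u_t=K_t'x_t$ whose gains obey the inequalities of Assumption~\ref{as:stab} is $\lesssim T^{\frac1{q+1}}P(K')^{\frac q{q+1}}+\cB_{q,r}$.
\end{corollary}

\begin{corollary}\label{cor:lqr}
Let Assumption~\ref{as:stab} hold. Let $c_t(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$, let $x_1$ be fixed, and let $w_1,w_2,\dots$ be i.i.d.\ $\mathcal N(0,\Sigma_w)$. Let $\mathrm{OPT}$ be the least expected cost of a causal policy that knows all of $\{\Theta_t\}$. With suitable input constants, which do not depend on $V_T$ or $S_T$, \alg\ satisfies
\[
\EE\sum_{t=1}^Tc_t(z_t)-\mathrm{OPT}\lesssim\min\big\{\sqrt{S_TT},\ \sqrt T+V_T^{2/5}T^{3/5}\big\}.
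\]
Suppose also, as in \cite{LGK}, that the stationary Riccati solution of each $\Theta_t$ has norm at most $P_u$. Then $\mathrm{OPT}$ may be replaced by $\sum_tJ_t^*$, where $J_t^*$ is the optimal average cost for $\Theta_t$. The hidden factors here are also polynomial in $\norm{Q^{\pm1}},\norm{R^{\pm1}},\norm{\Sigma_w},\norm{x_1}$ and, for the last claim, $P_u$.
\end{corollary}

\subsection{Regret Decomposition}

Fix a comparator $M$. Let $\Delta_s=v_s-v_s^M$ and
\[
g_s=\gamma_s^u+\sum_{t=s+1}^TG_{t,s}^\top\bar\gamma_t.
\]
Since $\norm{\bar\gamma_t}\lesssim\sqrt T$ and $\rho^h\le T^{-3}$, the terms with $t>s+h$ have total norm $\lesssim1/T$.

\begin{lemma}\label{lem:decomp}
$\displaystyle\Reg(M)\le\sum_{s=1}^T\Big(\inner{g_s}{\Delta_s}-\frac\mu{8\kappa^2}\norm{\Delta_s}^2\Big)$.
\end{lemma}
\begin{proof}
Convexity gives $c_t(z_t)-c_t(z_t^M)\le\inner{\gamma_t}{z_t-z_t^M}-\frac\mu2\norm{z_t-z_t^M}^2$. By \eqref{eq:unroll},
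\[
x_t-x_t^M=\sum_{s<t}G_{t,s}\Delta_s,\qquad u_t-u_t^M=K_t(x_t-x_t^M)+\Delta_t.
\]
Exchanging sums yields $\sum_t\inner{\gamma_t}{z_t-z_t^M}=\sum_s\inner{g_s}{\Delta_s}$. Finally, $\Delta_t=N_t(z_t-z_t^M)$, so $\norm{\Delta_t}\le2\kappa\norm{z_t-z_t^M}$.
\end{proof}

\subsection{Regret Analysis for \alg}

The next bound separates the costs of learning, probing and estimation.

\begin{lemma}\label{lem:pathwise}
On every sample path and for every comparator $M$,
\[
\Reg(M)\lesssim T^{\frac1{q+1}}\big(1+P(M)+V_T\big)^{\frac q{q+1}}+\sum_{t=1}^T\norm{\xi_t}^r+\sum_{t=h+1}^T\norm{\hat G_t-G_t}_F^q.
\]
\end{lemma}
\begin{proof}
We bound the summands in Lemma~\ref{lem:decomp}.

\textbf{Times that are not quiet.} Let $\alpha_s$ be the maximum of $1$ and the norms of the probes in $[s-2h,s+h]$. Lemma~\ref{lem:state} gives $\norm{\gamma_t}\lesssim\alpha_s^{r-1}$ for $s\le t\le\min\{s+h,T\}$. Hence $\norm{g_s}\lesssim\alpha_s^{r-1}$. Since $\norm{\Delta_s}\le2U+\alpha_s$, the summand is $\lesssim\alpha_s^r$. Apart from at most $2h$ boundary times, a time that is not quiet has a probe of norm at least $1$ in its window. Each probe lies in at most $3h+1$ windows. These times therefore contribute $\lesssim1+\sum_t\norm{\xi_t}^r$. If no time is quiet, we are done.

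\textbf{The comparator in observed coordinates.} For $s>h$, let $\Xi_s$ be the matrix of the linear map
\[
(x_s,z_{s-1},\dots,z_{s-h})\mapsto(x_{s-i+1}-\Theta_{s-i}z_{s-i})_{i=1}^h.
\]
Then $\Xi_s\psi_s=\bw_s$ and $\norm{\Xi_s}\le2\kappa$. Also $\norm{\Xi_{s+1}-\Xi_s}\le\max_{1\le i\le h}\norm{\Theta_{s+1-i}-\Theta_{s-i}}$. Put $F_s^\circ=M_s\Xi_s$ for $s>h$, and $F_s^\circ=F_{h+1}^\circ$ for $s\le h$. We obtain
\begin{equation}\label{eq:lift}
v_s^M=N_sF_s^\circ\psi_s\quad(s>h),\qquad\norm{F_s^\circ}_F\le R_0,\qquad P(F^\circ)\le2\kappa P(M)+DhV_T.
\end{equation}
Let $b_s=\inner{\Lambda_s}{F_s-F_s^\circ}$, which vanishes unless $s$ is quiet.

\textbf{Quiet times.} Here $\Delta_s=\bar v_s-v_s^M$ has norm at most $2U$, and $b_s=\inner{\tilde g_s}{y_s-v_s^M}$. We claim that $a_s:=\inner{\hat g_s}{\Delta_s}\le b_s$. If $\norm{y_s}\le U$, the two are equal. Otherwise $\norm{v_s^M}\le U$ gives
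\[
b_s-a_s=\inner{\hat g_s}{y_s-\bar v_s}+\norm{\hat g_s}\frac{\inner{y_s}{y_s-v_s^M}}{\norm{y_s}}
\ge-\norm{\hat g_s}(\norm{y_s}-U)+\norm{\hat g_s}(\norm{y_s}-U)=0.
\]
If $q=1$, the summand is therefore at most $b_s+2U\norm{g_s-\hat g_s}$.

If $q=2$, Young's inequality and $|a_s|\le H\norm{\Delta_s}$ bound the summand by
\[
a_s-\frac\mu{16\kappa^2}\norm{\Delta_s}^2+\frac{4\kappa^2}\mu\norm{g_s-\hat g_s}^2
\le a_s-\eta a_s^2+\frac{4\kappa^2}\mu\norm{g_s-\hat g_s}^2.
\]
The function $y-\eta y^2$ increases for $y\le1/(2\eta)$, and $a_s\le b_s\le3HR_0\le1/(2\eta)$. So $a_s-\eta a_s^2\le b_s-\eta b_s^2$.

In both cases, Lemma~\ref{lem:oco} and \eqref{eq:lift} bound $\sum_s(b_s-\eta b_s^2)$ by the first term of the claim. For quiet $s$ we also have
\[
\norm{g_s-\hat g_s}\lesssim\frac1T+\sum_{t=s+1}^{s+h}\norm{\hat G_t-G_t}_F.
\]
Taking $q$-th powers and summing over quiet $s$ completes the proof.
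\end{proof}

\subsection{Bounding the Number of Epochs}

\begin{lemma}\label{lem:epochs}
On every sample path, $T\epsilon_E^q=E^{\frac q{q+r}}T^{\frac r{q+r}}\le2\cB_{q,r}$.
\end{lemma}
\begin{proof}
Epochs $1,\dots,E-1$ are complete, and each is longer than $h$. So every time lies in at most two of the intervals $[\tau-h,\tau'-1]$ of Lemma~\ref{lem:drift}. The $k$-th interval contains a switch and has variation greater than $\epsilon_k$. Hence $E-1\le2(S_T-1)$, and
\[
2V_T\ge\sum_{k=1}^{E-1}(k/T)^{\frac1{q+r}}\ge\frac23(E-1)^{\frac{q+r+1}{q+r}}T^{-\frac1{q+r}}.
\]
Thus $E\le2S_T$ and $E\le1+(3V_T)^{\frac{q+r}{q+r+1}}T^{\frac1{q+r+1}}$. Substituting each bound into $E^{\frac q{q+r}}T^{\frac r{q+r}}$ gives the claim.
\end{proof}

\subsection{Bounding the Probing Cost and the Total Estimation Error}

\begin{lemma}\label{lem:total}
With probability at least $1-\delta$,
\[
\sum_{t=1}^T\norm{\xi_t}^r+\sum_{t=h+1}^T\norm{\hat G_t-G_t}_F^q\lesssim T\epsilon_E^q.
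\]
\end{lemma}
\begin{proof}
We use the identity $k\epsilon_k^{-r}=T\epsilon_k^q$. Both $\norm{\xi_t}^r$ and $Y_t$ lie in $[0,\epsilon_1^{-r}]$, and $\epsilon_1^{-r}=T\epsilon_1^q\le T\epsilon_E^q$.

Write $\epsilon=\epsilon_{k_t}$. From \eqref{eq:tail} and $q\le r$,
\[
\EE[\norm{\xi_t}^r\mid\cF_t]=\epsilon^r+r\epsilon^r\int_1^{1/\epsilon}y^{r-q-1}\,dy\le\epsilon^q\big(1+r\ln(1/\epsilon)\big)\le\epsilon^q(1+\ln T).
\]
Since $k_t\le E$, Lemma~\ref{lem:conc} in Appendix~\ref{app:basic} gives $\sum_t\norm{\xi_t}^r\lesssim T\epsilon_E^q$ with probability at least $1-\delta/2$.

Next, charge each $t$ with $I_t=1$ to the first alarm in $(t-h,t]$. That alarm belongs to epoch $k_{t-h}$. An alarm is charged at most $h$ times, and an epoch has at most $\ell$ alarms. Since $r/(q+r)\le2/3$,
\[
\sum_{t>h}Y_t\le h\ell\sum_{k=1}^E\epsilon_k^{-r}\le3h\ell E\epsilon_E^{-r}=3h\ell\,T\epsilon_E^q.
\]
The variable $Y_t$ is $\cF_t$-measurable. Apply Lemma~\ref{lem:conc} along each residue class of $t$ modulo $h$. With probability at least $1-\delta/2$,
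\[
\sum_{t>h}\EE[Y_t\mid\cF_{t-h}]\le2\sum_{t>h}Y_t+2h\epsilon_1^{-r}\ln(2h/\delta)\lesssim T\epsilon_E^q.
\]
Summing Lemma~\ref{lem:hazard} over $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $1+V_T\lesssim S_T\le T$ and $\frac q{q+1}\ge\frac q{q+r}\ge\frac q{q+r+1}$. Comparing powers of $S_T/T$, $1/T$ and $V_T/T$ gives
\begin{equation}\label{eq:absorb}
1+V_T\lesssim T^{\frac1{q+1}}(1+V_T)^{\frac q{q+1}}\lesssim\cB_{q,r}.
\end{equation}
Combine this with Lemmas~\ref{lem:pathwise}, \ref{lem:epochs} and~\ref{lem:total}. The event in Lemma~\ref{lem:total} does not depend on $M$.
\end{proof}

\section{Regret Lower Bounds}\label{sec:lower}

The path-length term in Theorem~\ref{thm:main} is needed even for known dynamics. With $\Theta_t=0$ and constant disturbances, the problem contains online learning with linear or squared losses, for which these rates are optimal \cite{ZLZ,BW21}. We now treat $\cB_{q,r}$. As in \cite{CCK20,LGK}, the instance hides the sign of a small coefficient. Here the disturbance does so by cancelling the effect of every moderate input.

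\begin{theorem}\label{thm:lower}
Fix a type $(q,r)$ and an integer $1\le m\le T/2$. For every randomized controller there is an instance of that type, with $n=3$, $d=1$, a fixed known cost, and $\kappa,\rho,W,L,D,\mu$ absolute constants, such that
\[
S_T\le m,\qquad V_T\le(m-1)(m/T)^{\frac1{q+r}},\qquad \EE\,\Reg(M)\ge\frac1{256}\,m^{\frac q{q+r}}T^{\frac r{q+r}}-1.
\]
The comparator satisfies $P(M)\le V_T$ if $q=2$, and $P(M)\le2(m-1)$ if $q=1$.
\end{theorem}

Given budgets $S\le T/2$ and $V\le T$, take
\[
m=\min\Big\{S,\ \max\big\{1,\big\lfloor\tfrac12V^{\frac{q+r}{q+r+1}}T^{\frac1{q+r+1}}\big\rfloor\big\}\Big\}.
\]
The instance then respects both budgets, and the lower bound has the order of $\cB_{q,r}$ at $(S,V)$. The comparator's own term in Theorem~\ref{thm:main} is of smaller order when $r>1$ and $m=o(T)$. When $r=1$, it is at most of the same order.

\begin{proof}
\textbf{Instance.} Let $0<\epsilon\le1/4$ and $b_1,\dots,b_T\in\{\pm\epsilon\}$, with $b_0=b_1$. Start from $x_1=(1,0,1)$ and let
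\[
x_{t+1}=\big(b_{t-1}x_t^{(2)},\,u_t,\,0\big)+w_t,\qquad
w_t=\big(1-b_{t-1}x_t^{(2)}\ind\{|x_t^{(2)}|\le1/\epsilon\},\ 0,\ 1\big).
\]
Take $K_t=0$. The cost is $\norm x^2+u^2$ if $q=2$, and $x^{(1)}+(|u|^r-1)_+$ if $q=1$. Subgradients are selected by a fixed rule. The assumptions hold with $\kappa=1$, $\rho=1/2$ and $W=L=3$. The comparator plays $\bar u_t=-b_t/2$ if $q=2$, and $\bar u_t=-\mathrm{sign}(b_t)$ if $q=1$. Because $w_{t-1}^{(3)}=1$, this is a disturbance-action policy with $D=1$.

Call $u_t$ \emph{large} if $|u_t|>1/\epsilon$, and \emph{small} otherwise. After a small input, $x_{t+2}^{(1)}$ equals $1$ for the controller and $1+b_t(\bar u_t-u_t)$ for the comparator. After a large input, the two values are $1+b_tu_t$ and $1+b_t\bar u_t$. In particular, a small input reveals nothing about $b_t$.

\textbf{Regret of one input.} Write $\Reg(M)=\sum_t\varrho_t$, where $\varrho_t$ collects the cost differences due to $u_t$, $x_{t+1}^{(2)}$ and $x_{t+2}^{(1)}$ within the horizon. We have $\varrho_{T-1}+\varrho_T\ge-1$. For $t\le T-2$, direct expansion gives
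\[
\varrho_t=\begin{cases}
(2-\epsilon^2)(u_t-\bar u_t)^2,&q=2,\ u_t\text{ small},\\
2(u_t-\bar u_t)^2+\epsilon^2(u_t^2-\bar u_t^2),&q=2,\ u_t\text{ large},\\
\epsilon+b_tu_t+(|u_t|^r-1)_+,&q=1.
\end{cases}
\]
In every case:
\begin{enumerate}
\item[(a)] $\varrho_t\ge0$;
\item[(b)] for fixed $u_t$, the average of $\varrho_t$ over the two signs of $b_t$ is at least $\epsilon^q/4$;
\item[(c)] if $u_t$ is large, then $\varrho_t\ge\epsilon^{-r}/2$.
\end{enumerate}

\textbf{Summing over segments.} Let $N=\lfloor(T-2)/m\rfloor\ge T/(4m)$ and $\epsilon=\frac14N^{-1/(q+r)}$. Split $[mN]$ into $m$ segments of length $N$. Give $b_t$ an independent uniform sign on each segment, and keep the last sign until time $T$. Then $S_T\le m$ and $V_T\le2\epsilon(m-1)$, and the stated bounds on $V_T$ and $P(M)$ follow.

Fix a segment, and condition on the controller's randomness and on the other signs. Up to and including the first large input of the segment, the inputs are the same under both signs. If a large input occurs, (a) and (c) give regret at least $\epsilon^{-r}/2$ on the segment. If none occurs, (b) gives average regret at least $N\epsilon^q/4$. Both quantities are at least $N^{r/(q+r)}/64\ge(T/m)^{r/(q+r)}/256$. Sum over the segments, and fix a sign sequence that attains at least the average.
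\end{proof}

\paragraph{Necessity of Large Inputs and Oblivious Dynamics.} The same instance shows that two features of Theorem~\ref{thm:main} cannot be removed.

\begin{proposition}\label{prop:nec}
\emph{(i)} Suppose that a controller always plays $|u_t|\le a$, where $a\ge4$. Then on some time-invariant instance of type $(q,r)$, its expected regret against a constant comparator is at least $(T-2)a^{-q}/4-1$.

\emph{(ii)} Let $q=r=2$. Let $\Reg_0$ be a controller's expected regret against the zero input on the instance with $b_t\equiv0$. If $A_t$ may depend on $x_t$, there is an instance with $\EE S_T\le1+\Reg_0/8$ on which its expected regret against a constant comparator is at least $(T-2)/64-1$.
\end{proposition}
\begin{proof}
For (i), take $\epsilon=1/a$ and a single random sign. All inputs are small, so they do not depend on the sign, and (b) applies at every $t\le T-2$.

For (ii), take $\epsilon=1/4$, a random sign $\chi$, and $\bar u_t=-\chi/8$. Set $b_0=\chi\epsilon$ and $b_t=\chi\epsilon\ind\{|u_t|\le4\}$. The controller sees exactly what it sees when $b_t\equiv0$. Since $\Reg_0\ge\EE\sum_tu_t^2$, the expected number of large inputs is at most $\Reg_0/16$. Each creates at most two switches. For $t\le T-2$, a small input has regret at least $1/64$ on average over $\chi$, by (b). A large input has regret $2u_t^2-2\bar u_t^2\ge1/64$. Fix the worse sign.
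\end{proof}

By (i), regret $\tO(T^{r/(q+r)})$ on time-invariant systems requires inputs of size $T^{1/(q+r)}$, up to logarithms. This equals $1/\epsilon_1$, the size of our largest probe. By (ii), if the dynamics may react to the controller, no single controller has sublinear regret on all instances with $o(T)$ expected switches.

\section{Concluding Thoughts}

For strongly convex costs, robustness to adversarial noise and robustness to unknown changing dynamics can be had together, at the rates known for stochastic noise. Without curvature, the rate is set by the growth of the cost, which determines the price of a large probe.

\paragraph{Open Questions.} Our lower bounds use adaptive disturbances, and they do not determine the minimax regret against comparators that move less than those in Theorem~\ref{thm:lower}. For oblivious disturbances, averaging many small probes might give our upper bounds with polylogarithmic inputs. We have not proved this. We also leave open the sharp dependence on $n$ and $d$ in this setting, and the case of partial observation.

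\begin{thebibliography}{99}\small
\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{AS} Y.~Abbasi-Yadkori and C.~Szepesv\'ari. Regret bounds for the adaptive control of linear quadratic systems. \emph{COLT}, 2011.
\bibitem{ABHKS} N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade and K.~Singh. Online control with adversarial disturbances. \emph{ICML}, 2019.
\bibitem{AGO} P.~Auer, P.~Gajane and R.~Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. \emph{COLT}, 2019.
\bibitem{BW21} D.~Baby and Y.-X.~Wang. Optimal dynamic regret in exp-concave online learning. \emph{COLT}, 2021.
\bibitem{BW22} D.~Baby and Y.-X.~Wang. Optimal dynamic regret in LQR control. \emph{NeurIPS}, 2022.
\bibitem{CCK20} A.~Cassel, A.~Cohen and T.~Koren. Logarithmic regret for learning linear quadratic regulators efficiently. \emph{ICML}, 2020.
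\bibitem{CCK22} A.~Cassel, A.~Cohen and T.~Koren. Rate-optimal online convex optimization in adaptive linear control. \emph{NeurIPS}, 2022.
\bibitem{CH} X.~Chen and E.~Hazan. Black-box control for linear dynamical systems. \emph{COLT}, 2021.
\bibitem{CLLW} Y.~Chen, C.-W.~Lee, H.~Luo and C.-Y.~Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal and parameter-free. \emph{COLT}, 2019.
\bibitem{CO} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem{GHM} P.~Gradu, E.~Hazan and E.~Minasyan. Adaptive regret for control of time-varying dynamics. \emph{L4DC}, 2023.
\bibitem{HAK} E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning} 69, 2007.
\bibitem{HKS} E.~Hazan, S.~Kakade and K.~Singh. The nonstochastic control problem. \emph{ALT}, 2020.
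\bibitem{HS} E.~Hazan and C.~Seshadhri. Efficient learning algorithms for changing environments. \emph{ICML}, 2009.
\bibitem{HLDY} D.~Ho, H.~Le, J.~Doyle and Y.~Yue. Online robust control of nonlinear systems with large uncertainty. \emph{AISTATS}, 2021.
\bibitem{LGK} Y.~Luo, V.~Gupta and M.~Kolar. Dynamic regret minimization for control of non-stationary linear dynamical systems. arXiv:2111.03772, 2021.
\bibitem{MGSH} E.~Minasyan, P.~Gradu, M.~Simchowitz and E.~Hazan. Online control of unknown time-varying dynamical systems. \emph{NeurIPS}, 2021.
\bibitem{MDSK} D.~Muthirayan, R.~Du, Y.~Shen and P.~Khargonekar. Change point detection approach for online control of unknown time varying dynamical systems. arXiv:2210.11684, 2022.
\bibitem{Sim} M.~Simchowitz. Making non-stochastic control (almost) as easy as stochastic. \emph{NeurIPS}, 2020.
\bibitem{SF} M.~Simchowitz and D.~Foster. Naive exploration is optimal for online LQR. \emph{ICML}, 2020.
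\bibitem{SSH} M.~Simchowitz, K.~Singh and E.~Hazan. Improper learning for non-stochastic control. \emph{COLT}, 2020.
\bibitem{WYY} Y.~Wang, W.~Yang, S.~Yang, W.~Jiang, Y.~Wan and L.~Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
\bibitem{WRMD} J.~Willems, P.~Rapisarda, I.~Markovsky and B.~De Moor. A note on persistency of excitation. \emph{Systems \& Control Letters} 54, 2005.
\bibitem{ZLZ} L.~Zhang, S.~Lu and Z.-H.~Zhou. Adaptive online learning in dynamic environments. \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix
\section{Basic Lemmas}\label{app:basic}

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_m\in[0,b]$ be adapted to a filtration, and let $\bar X_i$ be the conditional mean of $X_i$ given the preceding $\sigma$-field. Each of the inequalities
\[
\sum_iX_i\le2\sum_i\bar X_i+b\ln(1/\delta),\qquad\sum_i\bar X_i\le2\sum_iX_i+2b\ln(1/\delta)
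\]
holds with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp(\sum_i(X_i-2\bar X_i)/b)$ and $\exp(\sum_i(\bar X_i/2-X_i)/b)$ have mean at most $1$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oco}]
We use two published guarantees. Both concern $T$ convex losses with gradients of norm at most $G$, on a Euclidean ball of diameter $\Omega$ in $\RR^p$. Both algorithms are deterministic and run in polynomial time.
\begin{itemize}
\item Ader \cite{ZLZ} has regret $O(G\sqrt{T(\Omega^2+\Omega P)})$ against every sequence in the ball with path length $P$.
\item For $\alpha$-exp-concave losses, Follow-the-Leading-History \cite{HS} over Online Newton Step \cite{HAK} has regret $O((1/\alpha+G\Omega)p\ln T)$ on every interval, against every fixed point of the ball.
\end{itemize}
To remove the delay, run one copy of the learner on each residue class modulo $h+1$. Each copy faces a subsequence of $F^\circ$, whose path length is at most $P=P(F^\circ)$. This costs a factor $h+1$, so we may assume there is no delay. For $q=1$, use Ader on the linear losses $\inner{\Lambda_s}{\cdot}$.

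For $q=2$, run the second algorithm on the ball of radius $2R_0$, with losses
\[
f_s(F)=\inner{\Lambda_s}{F-F_s}+\eta\inner{\Lambda_s}{F-F_s}^2.
\]
On this ball $|2\eta\inner{\Lambda_s}{F-F_s}|\le1$. So $f_s$ is $2H$-Lipschitz and $(\eta/2)$-exp-concave. Moreover, $f_s(F_s)-f_s(F_s^\circ)=b_s-\eta b_s^2$.

Now fix the realized losses. Let $\zeta=\frac{R_0}{\sqrt p}\big(\frac{1+P}{2R_0T}\big)^{1/3}\le R_0/\sqrt p$, and let $\omega$ be uniform on $[0,1)$. Define $\tilde F_s=\zeta\lfloor F_s^\circ/\zeta+\omega\rfloor$, coordinate by coordinate. Then $\EE\tilde F_s=F_s^\circ$ and $\norm{\tilde F_s-F_s^\circ}\le\zeta\sqrt p$, so $\tilde F_s$ lies in the ball. The expected number of constant pieces of $\tilde F$ is at most $1+\sqrt pP/\zeta$. Since $f_s$ is quadratic, $\EE f_s(\tilde F_s)-f_s(F_s^\circ)\le\eta H^2p\zeta^2$. Applying the interval guarantee on each piece and averaging over $\omega$ gives
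\[
\sum_s(b_s-\eta b_s^2)\le O\big((1/\eta+HR_0)p\ln T\big)\Big(1+\frac{\sqrt pP}\zeta\Big)+T\eta H^2p\zeta^2.
\]
Substituting $\zeta$ proves the lemma.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:feedback} and~\ref{cor:lqr}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:feedback}]
Let $C_t=A_t+B_tK_t'$, with transition matrices $\Phi'_{t,s}$, and let $z_t'$ be the trajectory of $K'$. Take $M_t=[M_t^1\ \cdots\ M_t^h]$, where
\[
M_t^i=\begin{bmatrix}I\\K_t'\end{bmatrix}\Phi'_{t,t-i+1}\quad(i\le t),\qquad M_t^i=0\quad(i>t).
\]
Then $\norm{M_t}_F\le2\Gamma$ and $\norm{z_t'-M_t\bw_t}\lesssim T^{-3}$. The trajectories $z'$ and $z^M$ obey \eqref{eq:unroll} with inputs $N_tz_t'$ and $N_tM_t\bw_t$, respectively. So $\norm{z_t'-z_t^M}\lesssim T^{-3}$. Both trajectories have norm $\lesssim1$ at every time, so their total costs differ by $\lesssim1$.

To bound $P(M)$, use the telescoping identity
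\[
\Phi'_{t+1,s+1}-\Phi'_{t,s}=\sum_{j=s}^{t-1}\Phi'_{t+1,j+2}(C_{j+1}-C_j)\Phi'_{j,s},
\]
together with $\norm{C_{j+1}-C_j}_F\le2\kappa\norm{\Theta_{j+1}-\Theta_j}_F+\kappa\norm{K'_{j+1}-K'_j}_F$. In the sum of $\norm{M_{t+1}^i-M_t^i}_F$ over $t\ge h$ and $i\le h$, each increment appears $O(h^2)$ times. Each $t<h$ contributes at most $2D$ to $P(M)$. Hence $P(M)\lesssim1+V_T+P(K')$. Theorem~\ref{thm:main} and \eqref{eq:absorb} give the claim.
\end{proof}

For Corollary~\ref{cor:lqr}, recall the Riccati map
\[
\mathrm{Ric}(\Theta,\Pi)=\min_K\big\{Q+K^\top RK+(A+BK)^\top\Pi(A+BK)\big\}.
\]
For $\Pi\succeq0$, the minimum in the semidefinite order is attained at $K=-(R+B^\top\Pi B)^{-1}B^\top\Pi A$.

\begin{lemma}\label{lem:ric}
Suppose that $\Pi_s=\mathrm{Ric}(\Theta_s,\Pi_{s+1})$ and $\Pi'_s=\mathrm{Ric}(\Theta'_s,\Pi'_{s+1})$ for $t\le s<e$. Assume that all the dynamics have norm at most $\kappa$, and that $0\preceq\Pi_s,\Pi_s'\preceq\bar\pi I$ for $t\le s\le e$, where $\bar\pi\ge\norm Q$. Put $\theta=1-\lambda_{\min}(Q)/(2\bar\pi)$. Then the minimizing gains have norm $\lesssim1$, their transition matrices satisfy $\norm{\Psi_{s,t}}^2\lesssim\theta^{s-t}$, and
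\[
\norm{\Pi_t-\Pi_t'}\lesssim\theta^{e-t}+\sum_{s=t}^{e-1}\theta^{s-t}\norm{\Theta_s-\Theta_s'}.
\]
The hidden factors are polynomial in $\kappa,\bar\pi,\norm{Q^{-1}},\norm{R^{-1}}$.
\end{lemma}
\begin{proof}
Let $K_s^*$ be the minimizing gain for the unprimed sequence, and let $C_s=A_s+B_sK_s^*$. The inequality $K_s^{*\top}RK_s^*\preceq\Pi_s$ bounds the gain. Also $C_s^\top\Pi_{s+1}C_s\preceq\Pi_s-Q\preceq\theta\Pi_s$, so $\Psi_{s,t}^\top\Pi_s\Psi_{s,t}\preceq\theta^{s-t}\Pi_t$. For $s<e$ we have $\Pi_s\succeq Q$, which gives the decay. The case $s=e$ adds one bounded factor, and $\theta\ge1/2$.

Using $K_s^*$ as a candidate in the primed minimization gives
\[
\Pi_s'-\Pi_s\preceq C_s^\top(\Pi_{s+1}'-\Pi_{s+1})C_s+c\norm{\Theta_s-\Theta_s'}I
\]
with $c\lesssim1$. Iterate from $t$ to $e$, and then exchange the roles of the two sequences.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lqr}]
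Let $\Pi_{T+1}=0$ and $\Pi_t=\mathrm{Ric}(\Theta_t,\Pi_{t+1})$. By dynamic programming, the minimizing gains $K_t^*$ form an optimal policy, and
\[
\mathrm{OPT}=x_1^\top\Pi_1x_1+\sum_{t=1}^T\mathrm{tr}(\Pi_{t+1}\Sigma_w).
\]
Comparison with the policy $\{K_t\}$ shows that $\norm{\Pi_t}\le(\norm Q+\kappa^2\norm R)\kappa^2/(1-\rho^2)$. By Lemma~\ref{lem:ric}, the gains $K^*$ obey Assumption~\ref{as:stab} once $\kappa$ and $\rho$ are enlarged to values computed from $\kappa,\rho,Q,R$.

Apply Lemma~\ref{lem:ric} with $\Theta_s'=\Theta_{s+1}$, $\Pi_s'=\Pi_{s+1}$ and $e=T$, and sum over $t$. This gives $\sum_{t\le T}\norm{\Pi_{t+1}-\Pi_t}\lesssim1+V_T$. The formula for the gain is Lipschitz on bounded sets with $\Pi\succeq0$. Hence $P(K^*)\lesssim1+V_T$.

Run \alg\ with the enlarged $\kappa$ and $\rho$, with $D=2\Gamma$, and with the values of $L$ and $\mu$ given by $Q$ and $R$. Choose $W\ge\max\{1,\norm{x_1}\}$ such that $W\lesssim1$ and $\PP(\max_t\norm{w_t}>W)\le T^{-4}$. To keep the algorithm defined on every path, replace $\Lambda_s$ by zero if its norm exceeds $H$.

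Apply Corollary~\ref{cor:feedback}, with $\delta=T^{-4}$, to the disturbances $w_t\ind\{\norm{w_t}\le W\}$. By \eqref{eq:absorb}, the actual regret against $K^*$ is $\lesssim\cB_{2,2}$ outside an event of probability at most $2T^{-4}$. On every path $\norm{v_t}\le U+\sqrt T$. So by \eqref{eq:unroll} the regret is always $\lesssim T(T+\max_t\norm{w_t}^2)$, and this bound has $L^2$ norm $\lesssim T^2$. By the Cauchy--Schwarz inequality, the exceptional event contributes $\lesssim1$ to the expectation. This proves the first claim.

For the second claim, $J_t^*=\mathrm{tr}(\Pi_t^*\Sigma_w)$, where $\Pi_t^*=\mathrm{Ric}(\Theta_t,\Pi_t^*)$. Apply Lemma~\ref{lem:ric} on $[t+1,T+1]$ with the constant sequences $\Theta_s'=\Theta_t$ and $\Pi_s'=\Pi_t^*$. Summing over $t$ gives $\sum_t\norm{\Pi_{t+1}-\Pi_t^*}\lesssim1+V_T$. Therefore $|\mathrm{OPT}-\sum_tJ_t^*|\lesssim1+V_T\lesssim\cB_{2,2}$, by \eqref{eq:absorb}.
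\end{proof}

\end{document}
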